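# The Hessian of Non-linear Regression from Batch Gradients: Kurtosis, Not Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, Gaussian noise added to the targets turns the covariance of about $d$ batch gradients into an estimate of the $d\times d$ Hessian. We determine what happens for non-linear models whose per-sample Hessians have bounded rank, at fixed accuracy in operator norm and with batch size $n\le d$. With one gradient per batch, $\Omega(d^2/n)$ batches are needed, however the targets are perturbed. With one gradient difference (Hessian–vector product) per batch and target noise of kurtosis at most $\kappa\le n$, the optimal number of batches is
$$\widetilde\Theta\big(\min\{nd/\kappa,\ d^2/n\}\big).$$
Gaussian noise of any variance therefore gives the same rate as no noise. That rate is not monotone in the batch size, and it peaks at $d^{3/2}$ when $n=\sqrt d$. Sparse noise of kurtosis $n$ restores the rate $\widetilde O(d)$. The lower bounds hold for all adaptive algorithms, and the upper bounds are attained in polynomial time.

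## 1 Introduction

Jamshidi, Haitsiukevich and Puolamäki (2026) asked whether a learner who sees only batch gradients can recover the Hessian. For linear regression they gave a rule: add Gaussian noise of variance $n$ to the targets, and take the covariance of $\widetilde O(d/\epsilon^2)$ batch gradients. They tested the rule on neural networks and left its theory for such models open. We study the underlying question: how many batches does the Hessian of a non-linear model require, and which target noise reduces that number?

Let $f(w;z)$ be a predictor with parameters $w\in\mathbb R^d$, $d\ge2$, and loss $(f(w;z)-y)^2/2$. At a given point $w_*$, write $r=f-y$, $x=\nabla f$ and $B=\nabla^2 f$. The per-sample Hessian and its mean are
$$h=xx^\top+rB,\qquad H=\mathbb E h=\Sigma+\mathbb E[rB],\qquad \Sigma=\mathbb E[xx^\top].$$
We write $\|\cdot\|$ for the Euclidean and operator norms. The class $\mathcal P_\rho$ contains all models and data distributions for which
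$$x=Z^\top b,\quad B=Z^\top SZ,\quad \|b\|,\|S\|,|r|\le1,\quad \sup_{\|v\|=1}\mathbb E e^{\|Zv\|^2/8}\le2,\tag{1}$$
with $Z\in\mathbb R^{\rho\times d}$ and $S$ symmetric. The variables $Z,b,S,r$ are unobserved and may be arbitrarily dependent. Up to scaling, this covers smooth predictors $F(Zw)$ with sub-Gaussian inputs, bounded derivatives and bounded residuals. Examples are a trainable first layer of $\rho$ neurons and a filter shared by $\rho$ patches. Linear regression has $\rho=1$ and $S=0$.

Each query uses a fresh batch of $n$ independent samples, with targets changed to $y_i+\xi_i$. Queries may be adaptive, and the learner sees $\xi$. We consider two kinds.

- A **gradient query** returns the batch gradient at a chosen $w\in\mathbb R^d$.
- A **difference query** returns the batch gradient at $w_*$ and its derivative in a chosen direction $u$:
$$\frac1n\sum_i(r_i-\xi_i)x_i,\qquad \frac1n\sum_i(h_i-\xi_iB_i)u.\tag{2}$$
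It is the limit of two nearby gradient evaluations on the same batch.

Noise has *kurtosis at most* $\kappa$ if the $\xi_i$ are i.i.d., centred, independent of the batch, and satisfy $\mathbb E\xi_i^4\le\kappa(\mathbb E\xi_i^2)^2$. The learner may choose a new law, of any variance, at every query. Zero noise is always allowed, and Gaussian noise has $\kappa=3$.

**Problem (Estimating $H$).** Find the least number $k^*(d,n,\kappa)$ of difference queries, with noise of kurtosis at most $\kappa$, from which one can compute $\widehat H$ satisfying $\|\widehat H-H\|\le\epsilon$ with probability at least $2/3$ throughout $\mathcal P_\rho$.

**Insight 1: Saddles cancel in the covariance.** When $h$ is indefinite, its positive and negative directions can cancel in the covariance of the responses, for every query direction. An accurate estimate of that covariance then says little about $H$.

**Insight 2: Individual batches retain the signal.** The cancellation holds only on average. A response dominated by $m$ samples retains a fraction of about $m^{-1/2}$ of the signal, with an unknown sign. Noise of kurtosis $\kappa$ can reduce $m$ to $n/\kappa$, whereas raising the variance cannot.

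**Algorithmic Idea.** We show that $H$ is close to a signed, weighted covariance of $\widetilde O(md)$ suitably chosen responses, plus a correction of bounded Frobenius norm. The weights depend on unobserved data. We learn them by repeatedly finding a direction in which the estimate is wrong. These directions also determine where to query next.

**Our Contributions.** For fixed $\rho\ge3$, fixed $\epsilon\le 1/32$, and $1\le\kappa\le n\le d$, we prove the following. The last three rows also hold for $\rho=2$.

| Query | Target noise | Number of batches |
|---|---|---|
| Gradient | arbitrary | $\Omega(d^2/n)$ |
| Difference | kurtosis at most $\kappa$ | $\widetilde\Theta(\min\{nd/\kappa,\ d^2/n\})$ |
| Difference | none, or Gaussian of any variance | $\widetilde\Theta(\min\{nd,\ d^2/n\})$ |
| Difference, each $h$ semidefinite | none | $\widetilde O(d)$ |

The second row is the main result (Theorems 4.1 and 5.2).

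## 2 Related Work

**Curvature from injected noise.** The closest work is Jamshidi et al. (2026), whose theorems concern linear regression. Their negative result shows that one estimator, the uncalibrated gradient covariance, fails. Randomising the output layer also gives estimates of the Gauss–Newton matrix $\Sigma$ or its diagonal (Chapelle and Erhan, 2011; Liu et al., 2024). Kunstner et al. (2019) explain why clean gradient outer products need not approximate curvature. Martens et al. (2012) estimate the full Hessian by injecting noise at internal nodes of the computation graph. Our learner can change only weights and targets.

**Stochastic Hessian–vector products.** These products cost about as much as gradients (Pearlmutter, 1994). Their oracle complexity has been studied for finding approximate local minima (Arjevani et al., 2020; Zhou, 2026). For recovering all of $H$ in our setting, we know of no earlier guarantee better than the column-by-column bound of Proposition 3.2.

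**Matrix recovery.** Halikias and Townsend (2022) and Amsel et al. (2025) learn structured matrices from exact products. Azizyan et al. (2015) estimate a covariance from random projections of individual samples, with lower bounds by Fano's method. Here $H$ has no structure, and the samples are summed before they are observed.

**Borrowed tools.** Our algorithm uses the noisy power method (Hardt and Price, 2014) and online gradient descent (Zinkevich, 2003). Jiang et al. (2023) earlier applied online learning to Hessian approximations. The analysis uses the elliptic potential argument (Abbasi-Yadkori et al., 2011) and a regularised Nyström approximation. Nakatsukasa and Park (2023) explain why that approximation needs stabilising for indefinite matrices.

## 3 Warm-up: Two Direct Estimators

**Example 3.1.** With target noise of variance $n$, the batch gradient at $w_*$ has covariance $\Sigma+\mathrm{Cov}(rx)/n$. The rule of Jamshidi et al. thus estimates $\Sigma$, and is accurate for $H$ when $\mathbb E[rB]$ is small. Now let $Z$ have rows $z_1^\top,z_2^\top$, and take
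$$f(w;Z)=\tfrac12\big((z_1^\top w)^2-(z_2^\top w)^2\big),\qquad y=-1,\qquad w_*=0.\tag{3}$$
Every gradient at $w_*$ is zero, whatever the targets, although $H=\mathbb E[z_1z_1^\top-z_2z_2^\top]$.

The other direct method measures each column of $H$.

**Proposition 3.2.** On $\mathcal P_\rho$, $d+Cd(d+\log(1/\delta))/(n\epsilon^2)$ noise-free difference queries give error at most $\epsilon\le1$ with probability $1-\delta$.

## 4 Weighted Gradient Covariance Recovers $H$

The notation $\widetilde O$ hides powers of $\Lambda=C_0\log(2nd\rho/(\epsilon\delta))$, where $C_0$ is a large absolute constant.

**Theorem 4.1.** Let $1\le\kappa\le n$ and $0<\epsilon,\delta<1$. On $\mathcal P_\rho$, Algorithm 1 runs in polynomial time and returns $\widehat H$ with $\|\widehat H-H\|\le\epsilon$ with probability $1-\delta$. It uses
$$\widetilde O\Big(\frac{\rho^8}{\epsilon^{10}}\cdot\frac{nd}{\kappa}\Big)$$
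difference queries with noise of kurtosis at most $\kappa$. For $\kappa=1$ it uses no noise.

### 4.1 The Algorithm

Put $p=1/\kappa$ and $m=np$. We treat two cases in common notation.

- **Sparse case ($\kappa>1$).** Use $\xi_i=\sigma\zeta_i$, where $\zeta_i=\pm1$ with probability $p/2$ each and $\zeta_i=0$ otherwise. This noise has kurtosis $\kappa$. The amplitude $\sigma$ is a sufficiently large polynomial in $n,d,\rho,1/\epsilon,\Lambda$. From $\widetilde O(d/\epsilon^2)$ noisy gradients, compute $H_0$ with $\|H_0-\Sigma\|\le\epsilon/100$ (Appendix B.3).
- **Noise-free case ($\kappa=1$).** Set $\zeta_i=1$ and $H_0=0$. Rename $((bb^\top+rS)/2,\,2)$ as $(S,r)$, so that $B=Z^\top SZ$ now equals $h/2$.

In both cases $\|S\|\le1$, $|r|\le2$, and $R=\mathbb E[rB]$ satisfies
$$\|H-H_0-R\|\le\epsilon/100.\tag{4}$$
After rescaling, a query returns $\sum_i\zeta_iB_iu$. In the sparse case there is an additional error $-\sigma^{-1}\sum_ih_iu$.

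Given $Q\succeq0$ with $\operatorname{tr}Q\le1$, an *atom* is obtained by drawing $u\sim\mathcal N(0,Q)$, querying two batches at $u$, and forming
$$g=m^{-1/2}\sum_{i=1}^n(\zeta_iB_iu-\zeta_i'B_i'u).\tag{5}$$
We also need to check a candidate estimate.

**Lemma 4.2 (Test).** Given a symmetric $\widehat H$, a procedure using $\widetilde O(1+d/(n\epsilon^2))$ noise-free difference queries either accepts or returns unit vectors $v,v'$. With high probability, acceptance implies $\|H-\widehat H\|\le\epsilon$, and a returned pair satisfies $v'^\top(H-\widehat H)v\ge\epsilon/4$.

Let $[t]_A$ denote $t$ clipped to $[-A,A]$. With suitable absolute constants, set
$$\eta=\frac{\epsilon}{\rho\Lambda},\qquad L=\lceil\eta^{-4}\rceil,\qquad A=\frac{C\sqrt m\,\rho^2\Lambda^4}{\epsilon},\qquad \tau=C\Lambda^4,$$
$$k=\Big\lceil\frac{CA^2\Lambda^7d}{\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\Big(\frac{200A\tau}{\epsilon}\Big)^2\Big\rceil,\qquad \gamma=\frac{A}{\tau\sqrt T}.$$

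**Algorithm 1.** Compute $H_0$ and set $Q_1=0$. For stages $\ell=1,\dots,L$:

1. Collect independent atoms $g_1,\dots,g_k$ using $Q_\ell$. Set $a=0\in\mathbb R^k$ and $N=0\in\mathbb R^{d\times d}$.
2. For $t=1,\dots,T$, test
$$\widehat H(a,N)=H_0+N+\frac1k\sum_ja_jg_jg_j^\top.$$
If the test accepts, output this matrix and stop. Otherwise use the returned pair $(v_t,v_t')$ to update
$$a_j\leftarrow\big[a_j+\gamma[(g_j^\top v_t)(g_j^\top v_t')]_\tau\big]_A,\qquad N\leftarrow N+\tfrac\gamma2(v_tv_t'^\top+v_t'v_t^\top).$$
3. Set $W_\ell=\frac1{2T}\sum_t(v_tv_t^\top+v_t'v_t'^\top)$ and $Q_{\ell+1}=Q_\ell+W_\ell/L$.

### 4.2 Why the Algorithm Stops

For a single sample, define
$$G=ZQZ^\top,\qquad J=G^{1/2}SG^{1/2},\qquad Y=J(J^2+\eta^2I)^{-1},$$
$$B_Q=Z^\top SG^{1/2}YG^{1/2}SZ,\qquad R_Q=\mathbb E[rB_Q].$$
The matrix $B_Q$ is a regularised Nyström approximation of $B$. The next lemma says that the atoms can represent $R_Q$, and that clipping costs little.

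**Lemma 4.3 (Representation).** For fixed $Q$, the following hold with high probability.

(a) There are $a^*\in[-A,A]^k$ and a symmetric $N^*$ with $\|N^*\|_F\le A$ such that
$$\Big\|N^*+\frac1k\sum_ja_j^*g_jg_j^\top-R_Q\Big\|\le\frac\epsilon{100}.$$

(b) For all unit $v,v'$,
$$\frac Ak\sum_j\Big|(g_j^\top v)(g_j^\top v')-[(g_j^\top v)(g_j^\top v')]_\tau\Big|\le\frac\epsilon{100}.$$

It will follow that a stage can fail only if its test directions expose a gap between $R_{Q_\ell}$ and $R$. This cannot happen at every stage.

**Lemma 4.4 (Coverage).** Take any unit vectors $v_{\ell t},v_{\ell t}'$, and define $Q_\ell$ from them as in Algorithm 1. Then
$$\frac1{LT}\sum_{\ell,t}\big|v_{\ell t}'^\top(R-R_{Q_\ell})v_{\ell t}\big|<\frac\epsilon5.$$

### 4.3 Semidefinite Per-Sample Hessians

**Theorem 4.5.** Suppose a distribution in $\mathcal P_\rho$ has $h\succeq0$ or $h\preceq0$ for every sample, with a sign that may vary between samples. Then $\widetilde O(\rho^3d/\epsilon^6)$ noise-free difference queries give error at most $\epsilon$ with probability $1-\delta$, at every batch size.

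This includes $\rho=1$. Hence rank two is the smallest rank at which Theorem 5.2 below can hold.

## 5 Fast Recovery Fails without Heavy Tails

**Theorem 5.1.** Let $\rho\ge3$ and $\epsilon\le1/32$. Any algorithm that estimates $H$ to error $\epsilon$ with probability $2/3$ on $\mathcal P_\rho$ needs at least $cd^2/(n\epsilon^2)$ gradient queries. This holds even if it chooses $\xi$ arbitrarily after seeing the predictions and targets of the batch.

**Theorem 5.2.** Let $\rho\ge2$, $\epsilon\le1/32$ and $\kappa\ge1$. Then
$$k^*(d,n,\kappa)\ge\frac c{\epsilon^2}\min\Big\{\frac{nd}\kappa,\ \frac{d^2}n\Big\}.$$
The bound also holds if the derivative in (2) is replaced by a finite difference of step length at most $n^{-1/4}$.

In both proofs the model is explicit and known to the learner. The input $Z$ is centred Gaussian with
$$\mathbb E[Z_{ai}Z_{a'j}]=\delta_{aa'}\delta_{ij}+K_{aa'}M_{ij}.\tag{6}$$
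Here $K$ is a known symmetric matrix of size two or three with $K^2=I$. The symmetric $d\times d$ matrix $M$ is unknown, and $\|M\|\le8\epsilon\le1/4$. One lemma bounds the information in both kinds of query.

**Lemma 5.3.** Fix a unit vector $u$ and let $\alpha_i=Z_iu$. Let $\xi$ be generated from $\alpha=(\alpha_i)_{i\le n}$ and independent randomness. Let the vectors $\beta_i$ be functions of $(\alpha,\xi)$, and put
$$U=\sum_i\beta_i^\top K\beta_i,\qquad V=\sum_i\|\beta_i\|^2.$$
If $P_M$ is the law of $(\alpha,\xi,\sum_iZ_i^\top\beta_i)$, then, with $0/0=0$,
$$\mathrm{KL}(P_M\|P_0)\le C\epsilon^2\big(n+d\,\mathbb E_M(U/V)^2\big).$$

The first term accounts for the mean of the response, and the second for its covariance. For Theorem 5.1 we construct a model with $U=0$ identically. For Theorem 5.2 we arrange that $U$ has mean zero, which gives $\mathbb E(U/V)^2\le C\kappa/n$.

## 6 Gradient-Only Consequences

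**Choosing the noise.** For fixed $\rho\ge2$ and $\epsilon\le1/32$, Proposition 3.2 and Theorems 4.1 and 5.2 give
$$k^*(d,n,\kappa)=\widetilde\Theta\big(\min\{nd/\kappa,\ d^2/n\}\big),\qquad 1\le\kappa\le n\le d.$$
If $n\le d^{1-c}$ for a fixed $c>0$, then $\widetilde O(d)$ batches suffice if and only if $\kappa=\widetilde\Omega(n)$. Perturbing about one target per batch achieves this.

**Preconditioning.** The difficulty persists when the population Hessian is well conditioned. Add the known penalty $\|w\|^2/2$ to the instance in Theorem 5.2. The Hessian becomes $H'=I+\sqrt2M$, with spectrum in $[1/2,3/2]$. Any $P$ with $(1-\epsilon/2)H'\preceq P\preceq(1+\epsilon/2)H'$ estimates $H'$ to error $\epsilon$. Computing such a preconditioner therefore obeys the same lower bound.

## 7 Conclusion and Future Work

We determined how the cost of recovering a non-linear Hessian depends on dimension, batch size and noise kurtosis, up to logarithmic factors. Our bounds do not match in $\rho$ and $\epsilon$, and the exponents in Theorem 4.1 are too large for practical use. In particular, that theorem is not informative for wide networks. The lower bounds concern one query per batch, and do not cover algorithms that revisit a batch.

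## References

- Abbasi-Yadkori, Pál and Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Amsel et al. (2025). Query efficient structured matrix learning. arXiv:2507.19290.
- Arjevani, Carmon, Duchi, Foster, Sekhari and Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. COLT.
- Azizyan, Krishnamurthy and Singh (2015). Extreme compressive sampling for covariance estimation. arXiv:1506.00898.
- Chapelle and Erhan (2011). Improved preconditioner for Hessian free optimization. NIPS workshop.
- Halikias and Townsend (2022). Structured matrix recovery from matrix-vector products. arXiv:2212.09841.
- Hardt and Price (2014). The noisy power method. NeurIPS.
- Jamshidi, Haitsiukevich and Puolamäki (2026). Information hidden in gradients of regression with target noise. arXiv:2601.18546.
- Jiang, Jin and Mokhtari (2023). Online learning guided curvature approximation. COLT.
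- Kunstner, Balles and Hennig (2019). Limitations of the empirical Fisher approximation for natural gradient descent. NeurIPS.
- Liu, Li, Hall, Liang and Ma (2024). Sophia: a scalable stochastic second-order optimizer for language model pre-training. ICLR.
- Martens, Sutskever and Swersky (2012). Estimating the Hessian by back-propagating curvature. ICML.
- Nakatsukasa and Park (2023). Randomized low-rank approximation for symmetric indefinite matrices. arXiv:2212.01127.
- Pearlmutter (1994). Fast exact multiplication by the Hessian. Neural Computation.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wainwright (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Zhou (2026). Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

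## A PRELIMINARIES

### A.1 Notation

The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. The symbol $\mathrm{poly}$ denotes a fixed polynomial in $n,d,\rho,1/\epsilon,\Lambda$. "With high probability" means with probability at least $1-\mathrm{poly}\cdot e^{-\Lambda}$.

We choose $C_0$ last, so that every term $\mathrm{poly}\cdot e^{-\Lambda/2}$ below is at most $\epsilon\delta/1000$. This allows a union bound over all steps of the algorithm, each conditioned on the past.

A variable $X$ is $s$-sub-Gaussian if $\mathbb Ee^{X^2/s^2}\le2$. A vector is $s$-sub-Gaussian if all its unit projections are. By (1), $v'^\top hv$ has bounded sub-exponential norm for all unit $v,v'$.

### A.2 Useful Prior Results

These facts are standard (Vershynin, 2018; Wainwright, 2019).

**(F1) Nets.** The unit sphere has a $1/4$-net of size at most $9^d$. The operator norm of a matrix is at most twice the maximum of its bilinear form over this net. For symmetric matrices, the absolute quadratic form suffices. The sphere also has a $1/2$-net $\mathcal V$ of size at most $5^d$, and the convex hull of $2\mathcal V$ contains the unit ball.

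**(F2) Sums.** A sum of $j$ independent centred $s$-sub-Gaussian variables is $Cs\sqrt j$-sub-Gaussian. For independent centred $X_i$ of sub-exponential norm at most one,
$$\mathbb P\Big(\Big|\sum_i\lambda_iX_i\Big|>t\Big)\le2\exp\big(-c\min\{t^2/\|\lambda\|^2,\ t/\|\lambda\|_\infty\}\big).$$
If instead $|X_i|\le1$ and the total variance is at most $v$, then $|\sum_iX_i|\le C(\sqrt{v\Lambda}+\Lambda)$ with probability $1-e^{-\Lambda}$.

**(F3) Weighted covariance.** Let $(a_j,g_j)_{j\le k}$ be i.i.d., with $|a_j|\le A$, $g_j$ $s$-sub-Gaussian, and $k\ge d+\Lambda$. By (F1) and (F2), with probability $1-e^{-\Lambda}$,
$$\Big\|\frac1k\sum_ja_jg_jg_j^\top-\mathbb E[a_1g_1g_1^\top]\Big\|\le CAs^2\sqrt{(d+\Lambda)/k}.$$

**(F4) Gaussian divergence.** If $\|D\|\le1/2$, then
$$\mathrm{KL}\big(\mathcal N(\mu,I+D)\,\|\,\mathcal N(0,I)\big)\le(\|\mu\|^2+\|D\|_F^2)/2.$$

**(F5) Fano's inequality.** Suppose every $M$ in a finite set $\mathcal M$ is identified with probability at least $2/3$ from an observation with law $P_M$. Then, for any law $P_0$,
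$$\max_M\mathrm{KL}(P_M\|P_0)\ge\tfrac23\log|\mathcal M|-\log2.$$

## B PROOFS

### B.1 Proof of Proposition 3.2

Estimate each column $He_j$ from its own $n'\ge C(d+\log(1/\delta))/\epsilon^2$ samples, with $n'$ a multiple of $n$. For unit $v,v'$,
$$v'^\top(\widehat H-H)v=\sum_{j\le d}\sum_{i\le n'}\frac{v_j}{n'}\,v'^\top(h_{ij}-H)e_j.$$
By (F2), its absolute value exceeds $\epsilon/2$ with probability at most $2e^{-cn'\epsilon^2}$. A union bound over the pairs from the net in (F1) completes the proof. ∎

### B.2 Proof of Lemma 4.2

Let $\Delta=H-\widehat H$. For unit $v$, averaging $\lceil Cd\Lambda/(n\epsilon^2)\rceil$ queries and subtracting $\widehat Hv$ gives a vector $q=\Delta v+\omega$. By (F2), with high probability each coordinate of $\omega$ in an eigenbasis of $\Delta$ has magnitude at most $\epsilon/(8\sqrt d)$. Hence $\|\omega\|\le\epsilon/8$.

Start from a uniformly random unit $v$. If $\|q\|>\epsilon/2$, return $(v,q/\|q\|)$. Otherwise replace $v$ by $q/\|q\|$, ending the run if $q=0$. Continue for $C\log(2d)$ steps. Make $C\Lambda$ independent runs, and accept if none returns a pair.

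A returned pair satisfies $v'^\top\Delta v\ge\epsilon/2-\epsilon/8\ge\epsilon/4$.

Suppose $\|\Delta\|>\epsilon$, and let $v_0$ be a unit eigenvector whose eigenvalue has the largest magnitude. By the Paley–Zygmund inequality, the starting vector has $|v_0^\top v|\ge1/(2\sqrt d)$ with probability at least $3/16$. Whenever this inequality holds,
$$|v_0^\top q|\ge\epsilon|v_0^\top v|-\frac{\epsilon}{8\sqrt d}\ge\frac{3\epsilon}4|v_0^\top v|.$$
A step that does not return therefore multiplies $|v_0^\top v|$ by at least $3/2$. Since $|v_0^\top v|\le1$, such a run must return. With high probability some run has such a starting vector. ∎

### B.3 Proof of Lemma 4.3

We first treat the exact atoms (5).

**Step 1: A weight for one sample.** Let $q=\zeta Bu$ and $\chi=(G^+)^{1/2}Zu$, where $G^+$ is the pseudoinverse. Define
$$\varphi=\tfrac12\zeta^2r\,(\chi^\top Y\chi-\operatorname{tr}Y).$$
Given the sample, $\chi$ is standard Gaussian on the range of $G$, and $Zu=G^{1/2}\chi$. The matrix $Y$ is supported on that range. The Gaussian fourth-moment formula gives
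$$\mathbb E_u[(\chi^\top Y\chi-\operatorname{tr}Y)\chi\chi^\top]=2Y.$$
Since $\mathbb E\zeta^4=p$, it follows that
$$\mathbb E[\varphi\,qq^\top]=pR_Q.\tag{7}$$

We have $\|Y\|\le1/(2\eta)$, so $|\varphi|\le(\|\chi\|^2+\rho)/(2\eta)$. Put $\Phi=C\rho\Lambda/\eta$. Because $\operatorname{tr}Q\le1$, Gaussian tails and (1) show that
$$\mathcal E=\{\|Zu\|\le C\Lambda,\ |\varphi|\le\Phi\}$$
has probability at least $1-e^{-\Lambda}$. Let $\bar q=q1_{\mathcal E}$ and $\bar\varphi=\varphi1_{\mathcal E}$. For unit $v$,
$$|v^\top\bar q|\le C\Lambda\|Zv\|.\tag{8}$$

**Step 2: A weight for an atom.** Let $D_i=\bar q_i-\bar q_i'$ and $\bar g=m^{-1/2}\sum_iD_i$. Define
$$\nu=\mathbb E[\bar\varphi\mid u],\qquad \mu=\mathbb E[\bar q\mid u],\qquad \mu'=\mathbb E[(\bar\varphi-\nu)\bar q\mid u],$$
$$\bar a=\frac\nu2+\sum_{i=1}^n(\bar\varphi_i-\nu),$$
where $\bar\varphi_i$ is computed from the first of the two batches.

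Given $u$, the pairs $(\bar\varphi_i-\nu,D_i)$ are independent and centred. Only terms whose indices all coincide survive in $\mathbb E[\bar a\bar g\bar g^\top\mid u]$. Hence
$$\begin{aligned}
p\,\mathbb E[\bar a\bar g\bar g^\top\mid u]
&=\tfrac\nu2\mathbb E[D_1D_1^\top\mid u]+\mathbb E[(\bar\varphi_1-\nu)D_1D_1^\top\mid u]\\
&=\mathbb E[\bar\varphi\bar q\bar q^\top\mid u]-\big(\nu\mu\mu^\top+\mu'\mu^\top+\mu\mu'^\top\big).
\end{aligned}\tag{9}$$
Let $N^*$ be $p^{-1}$ times the expectation of the last bracket. In the sparse case, $\mu=\mu'=0$ by symmetry of $\zeta$, so $N^*=0$. In the noise-free case, $p=1$, and (8) gives $\|\mu\|\le C\Lambda$ and $\|\mu'\|\le C\Phi\Lambda$. In both cases $\|N^*\|_F\le C\Phi\Lambda^2\le A$.

**Step 3: Concentration.** The variable $\bar\varphi_i$ vanishes when $\zeta_i=0$, so its conditional variance is at most $p\Phi^2$. Let $\mathcal I=\{i:(\zeta_i,\zeta_i')\ne(0,0)\}$. Since $m\ge1$, (F2) shows that
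$$\mathcal F=\{|\bar a|\le A,\ |\mathcal I|\le Cm\Lambda\}$$
holds with high probability. Set $a^\circ=\bar a1_{\mathcal F}$ and $g^\circ=\bar g1_{\mathcal F}$.

Given $u$ and $\mathcal I$, the $D_i$ are independent and symmetric, and they vanish outside $\mathcal I$. By (8) they are $C\Lambda$-sub-Gaussian. Therefore $g^\circ$ is $s$-sub-Gaussian with $s=C\Lambda^{3/2}$.

Apply Cauchy–Schwarz to each unit quadratic form. It shows that the truncations to $\mathcal E$ and $\mathcal F$ change the expectations in (7) and (9) by at most $\mathrm{poly}\cdot e^{-\Lambda/2}$ in operator norm. Thus
$$\big\|N^*+\mathbb E[a^\circ g^\circ g^{\circ\top}]-R_Q\big\|\le\epsilon/400.$$
With high probability $g_j=g_j^\circ$ for all $j$. Taking $a_j^*=a_j^\circ$ and applying (F3) proves (a), with bound $\epsilon/200$.

**Step 4: Clipping.** Let $t=2s\sqrt\Lambda$, and choose the constant in $\tau$ so that $\tau=4t^2$. The function
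$$\Psi(v)=\sum_j(|v^\top g_j^\circ|-t)_+^2$$
is convex. For $|X|\ge t$ we have $(|X|-t)^2\le X^2-t^2$. Hence, for $\|v\|=2$,
$$\mathbb Ee^{\Psi(v)/(4s^2)}\le(1+2e^{-\Lambda})^k\le e.$$
Apply Markov's inequality on the set $2\mathcal V$ from (F1). By convexity, with high probability $\Psi\le Cs^2(d+\Lambda)$ on the whole unit ball.

If $|XX'|>4t^2$, the larger factor exceeds $2t$ in magnitude, and so
$$|XX'|\le4(|X|-t)_+^2+4(|X'|-t)_+^2.$$
The left side of (b) is therefore at most $CAs^2(d+\Lambda)/k\le\epsilon/200$.

**Step 5: Finite amplitude.** In the sparse case, with high probability all atoms have norm at most $\mathrm{poly}$, and the observed atoms are within $\mathrm{poly}/\sigma$ of (5). The left sides of (a) and (b) then change by at most $\mathrm{poly}/\sigma\le\epsilon/200$. ∎

**Construction of $H_0$ in the sparse case.** By (2), the rescaled gradient is $m^{-1/2}\sum_i\zeta_ix_i$, up to an error $\mathrm{poly}/\sigma$. This vector has second moment $\Sigma$. Truncate it to the event that at most $Cm\Lambda$ of the $\zeta_i$ are non-zero. As in Step 3, the result is $C\sqrt\Lambda$-sub-Gaussian and its second moment changes negligibly. By (F3), the average of $\widetilde O(d/\epsilon^2)$ outer products is within $\epsilon/100$ of $\Sigma$.

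### B.4 Proof of Lemma 4.4

Fix a sample and a matrix $Q$. Write $B-B_Q=Z^\top EZ$ with $E=S-SG^{1/2}YG^{1/2}S$. Direct multiplication gives
$$G^{1/2}E=\eta^2(J^2+\eta^2I)^{-1}G^{1/2}S,\qquad G^{1/2}EG^{1/2}=\eta^2Y.$$
Consequently,
$$\|G^{1/2}EG^{1/2}\|\le\frac\eta2,\qquad \|G^{1/2}E\|\le\|G\|^{1/2},\qquad \|E\|\le1+\frac{\|G\|}{2\eta}.$$
Let $\Gamma=G+\eta^2I=PP^\top$, where $P=[\,G^{1/2}\ \ \eta I\,]$. Bounding the four blocks of $P^\top EP$ gives
$$\|\Gamma^{1/2}E\Gamma^{1/2}\|=\|P^\top EP\|\le3\eta(1+\|G\|).\tag{10}$$

Write $G_\ell,\Gamma_\ell$ for these matrices at $Q=Q_\ell$, and set
$$X_\ell=\operatorname{tr}(ZW_\ell Z^\top),\qquad X=\frac1L\sum_\ell X_\ell,\qquad s_\ell=\frac1L\operatorname{tr}(\Gamma_\ell^{-1}ZW_\ell Z^\top).$$
Then $\|G_\ell\|\le X$ for $\ell\le L+1$. By (10) and the arithmetic–geometric mean inequality,
$$\frac1{LT}\sum_{\ell,t}\big|v_{\ell t}'^\top(B-B_{Q_\ell})v_{\ell t}\big|\le3\eta(1+X)\sum_\ell s_\ell.\tag{11}$$
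Since $\det(I+D)\ge1+\operatorname{tr}D$ for $D\succeq0$,
$$\log\det\Gamma_{\ell+1}-\log\det\Gamma_\ell\ge\log(1+s_\ell)\ge s_\ell-s_\ell^2/2.$$
Also $s_\ell\le X_\ell/(\eta^2L)$ and $L\ge\eta^{-4}$. Summing over $\ell$ gives
$$\sum_\ell s_\ell\le\rho\log(1+X/\eta^2)+\frac1{2L}\sum_\ell X_\ell^2.$$

Each of $X_\ell$ and $X$ is an average of terms $\|Zv\|^2$ with $\|v\|=1$. By (1), its third moment is bounded by an absolute constant. Multiply (11) by $|r|\le2$ and take the expectation over the sample, keeping the vectors fixed. The quantity in the lemma is at most
$$C\eta\rho\log(2/\eta)=\frac{C\epsilon\log(2\rho\Lambda/\epsilon)}{\Lambda},$$
which is less than $\epsilon/5$ for large $C_0$. ∎

### B.5 Proof of Theorem 4.1

With probability $1-\delta$, inequality (4) and all applications of Lemmas 4.2 and 4.3 hold. On this event any accepted matrix is correct. It remains to show that some test accepts.

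Suppose stage $\ell$ ends without acceptance. Give pairs $\theta=(a,N)$ the inner product
$$\langle\theta,\theta'\rangle=a^\top a'/k+\operatorname{tr}(N^\top N').$$
Let $\theta_t$ be the iterate and $\theta^*=(a^*,N^*)$. Let
$$\psi_t=\Big(\big([(g_j^\top v_t)(g_j^\top v_t')]_\tau\big)_{j\le k},\ \tfrac12(v_tv_t'^\top+v_t'v_t^\top)\Big).$$
Then $\|\theta^*\|^2\le2A^2$ and $\|\psi_t\|^2\le2\tau^2$. The update projects $\theta_t+\gamma\psi_t$ onto a convex set containing $\theta^*$, so
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\gamma\langle\theta^*-\theta_t,\psi_t\rangle+2\gamma^2\tau^2.$$
Summing over $t$ gives
$$\frac1T\sum_t\langle\theta^*-\theta_t,\psi_t\rangle\le\frac{A^2}{\gamma T}+\gamma\tau^2\le\frac\epsilon{100}.$$
Lemma 4.3(b), applied to both $\theta^*$ and $\theta_t$, removes the clipping:
$$\frac1T\sum_tv_t'^\top\big(\widehat H(\theta^*)-\widehat H(\theta_t)\big)v_t\le\frac{3\epsilon}{100}.$$
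Every pair satisfies $v_t'^\top(H-\widehat H(\theta_t))v_t\ge\epsilon/4$. Together with (4) and Lemma 4.3(a), this yields
$$\frac1T\sum_tv_t'^\top(R-R_{Q_\ell})v_t\ge\frac\epsilon4-\frac{5\epsilon}{100}=\frac\epsilon5.$$
Lemma 4.4 holds for every sequence of vectors, including the realised one. It rules out this inequality holding at all $L$ stages, so some test accepts.

Finally, $L=\widetilde O(\rho^4/\epsilon^4)$, $k=\widetilde O(md\rho^4/\epsilon^4)$ and $T=\widetilde O(m\rho^4/\epsilon^4)$. Each test, and the computation of $H_0$, costs at most $\widetilde O(d/\epsilon^2)$ queries. The total is $\widetilde O(md\rho^8/\epsilon^{10})$, with $m=n/\kappa$. Each step takes polynomially many arithmetic operations. ∎

### B.6 Proof of Theorem 4.5

For symmetric $X$, let
$$\mathcal T(X)=\mathbb E[hXh],\qquad \Psi(X)=\mathbb E\operatorname{tr}\big((hX)^2-2hX\big).$$
Since $h$ is semidefinite, $hX$ has real eigenvalues, at most $\rho$ of them non-zero. Thus $\Psi\ge-\rho$, while $\Psi(0)=0$.

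Take unit $v,v'$ and $D=(vv'^\top+v'v^\top)/2$. We have $\operatorname{tr}((hD)^2)\le4\|Zv\|^2\|Zv'\|^2$, so for an absolute constant $C_1$,
$$\Psi(X+\gamma D)\le\Psi(X)-2\gamma\,v'^\top(H-\mathcal T(X))v+C_1\gamma^2.$$

Set $\gamma=\epsilon/(8C_1)$ and $\epsilon'=\epsilon^2/(64\rho)$, and start from $X=\widehat H=0$. While the test returns a pair, add $\gamma D$ to $X$. At the same time, add to $\widehat H$ a symmetric estimate of $\gamma\mathcal T(D)$ with error at most $\gamma\epsilon'$.

After $j\le64C_1\rho/\epsilon^2$ updates, $\|\widehat H-\mathcal T(X)\|\le j\gamma\epsilon'\le\epsilon/8$. The next returned pair then has $v'^\top(H-\mathcal T(X))v\ge\epsilon/8$, and its update decreases $\Psi$ by at least $\epsilon^2/(64C_1)$. Hence the test accepts after at most $64C_1\rho/\epsilon^2$ updates.

It remains to estimate $\mathcal T(D)$. We have $4D=u_+u_+^\top-u_-u_-^\top$ with $u_\pm=v\pm v'$. For a noise-free atom $g$ at a fixed $u$ with $\|u\|\le2$,
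$$\mathcal T(uu^\top)=2\,\mathbb E[gg^\top]+(Hu)(Hu)^\top.$$
Truncating to $\|Zu\|\le C\Lambda$ as in Appendix B.3 makes $g$ a $C\Lambda$-sub-Gaussian vector, with negligible bias. By (F1)–(F3), both terms can be estimated to accuracy $\epsilon'$ from $\widetilde O(d/\epsilon'^2)$ queries. The total is $\widetilde O(\rho^3d/\epsilon^6)$. ∎

### B.7 Proof of Lemma 5.3

Let $\mu=u^\top Mu$. The $\alpha_i$ are i.i.d. $\mathcal N(0,I+\mu K)$. By (F4), the pair $(\alpha,\xi)$ contributes at most $Cn\epsilon^2$ to the divergence.

Condition on $(\alpha,\xi)$. The component of $\sum_iZ_i^\top\beta_i$ along $u$ is then determined. If $V=0$, the whole vector is zero, so assume $V>0$.

Let the columns of $P$ be an orthonormal basis of $u^\perp$. Put $v=P^\top Mu$ and $M'=P^\top MP$. By (6), the entry $(Z_iP)_{aj}$ has covariance $K_{aa'}v_j$ with $(\alpha_i)_{a'}$. Gaussian conditioning gives
$$P^\top\sum_iZ_i^\top\beta_i\ \sim\ \mathcal N\big(\nu v,\ VI+UM'-U'vv^\top\big),$$
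where
$$\nu=\sum_i\beta_i^\top K(I+\mu K)^{-1}\alpha_i,\qquad U'=\sum_i\beta_i^\top K(I+\mu K)^{-1}K\beta_i.$$
For $M=0$ this law is $\mathcal N(0,VI)$.

Since $|\mu|\le1/4$, we have
$$|U|\le V,\qquad 0\le U'\le\tfrac43V,\qquad \nu^2\le2V\sum_i\|\alpha_i\|^2.$$
Also $\|v\|,\|M'\|\le8\epsilon\le1/4$. Hence $D=(UM'-U'vv^\top)/V$ satisfies $\|D\|\le1/3$. By (F4), the conditional divergence is at most
$$C\epsilon^2\Big(\sum_i\|\alpha_i\|^2+d\,(U/V)^2+1\Big).$$
Take expectations and apply the chain rule. ∎

### B.8 Proofs of Theorems 5.1 and 5.2

**Common step.** Take a maximal set $\mathcal M$ of symmetric matrices of norm at most $8\epsilon$ with pairwise distances greater than $4\epsilon$. The balls of radius $4\epsilon$ around its elements cover the ball of radius $8\epsilon$. Comparing volumes gives $|\mathcal M|\ge2^{d(d+1)/2}$.

For a constant symmetric matrix $X$, (6) gives
$$\mathbb E[Z^\top XZ]=\operatorname{tr}(X)\,I+\operatorname{tr}(XK)\,M.\tag{12}$$
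In both constructions, $H$ is a known matrix plus $\lambda M$ with $\lambda\ge1/2$. An $\epsilon$-accurate estimate therefore identifies $M\in\mathcal M$.

Suppose every possible query has divergence at most $\iota$ between $M$ and $0$. Batches are fresh, so by the chain rule $k$ adaptive queries have total divergence at most $k\iota$. Then (F5) gives
$$k\ge cd^2/\iota.\tag{13}$$

Both constructions satisfy the tail condition in (1). Indeed, $Zv$ is Gaussian of dimension at most three with covariance at most $\frac54I$, so $\mathbb Ee^{\|Zv\|^2/8}\le(16/11)^{3/2}<2$. For larger $\rho$, pad $Z$ with zero rows.

**Proof of Theorem 5.1.** Take $K=\operatorname{diag}(1,1,-1)$, $w_*=0$, $y=-1/2$, and $f(w;Z)=F(Zw)$ with
$$F(s)=\tfrac12\Big(\sqrt{(1+s_1)^2+s_2^2}+s_3\Big).$$
Then $r=1$, $b=(1,0,1)^\top/2$ and $S=e_2e_2^\top/2$. By (12), $H=I+M/2$.

A query at $w=tu$, with $u$ a unit vector and $t\ge0$, returns $n^{-1}\sum_iZ_i^\top\beta_i$, where
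$$\beta_i=\big(F(t\alpha_i)-y-\xi_i\big)\nabla F(t\alpha_i).$$
The gradient $\nabla F(t\alpha_i)$ exists almost surely and has the form $(\cos\vartheta,\sin\vartheta,1)^\top/2$. Hence $\beta_i^\top K\beta_i=0$ for every $\xi_i$, and $U=0$.

The predictions are functions of $\alpha$, so Lemma 5.3 applies even when $\xi$ depends on them. It gives $\iota=Cn\epsilon^2$, and (13) completes the proof. ∎

**Proof of Theorem 5.2.** Use model (3), so that $b=0$ and $r=1$, with
$$S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad K=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
The product $SK$ is a rotation through $45^\circ$. Therefore
$$\operatorname{tr}(SK)=\sqrt2,\qquad \operatorname{tr}(SKSK)=0,\qquad \operatorname{tr}(SKS)=\operatorname{tr}K=0.$$
By (12), $H=\sqrt2M$. On the other hand, for every unit $u$ and every $M$,
$$\mathbb E_M[\alpha_i^\top SKS\alpha_i]=\operatorname{tr}(SKS)+(u^\top Mu)\operatorname{tr}(SKSK)=0.\tag{14}$$
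This identity holds for all directions, including those chosen adaptively.

The gradient at $w_*$ is zero. Consider a difference of step $t\in[0,n^{-1/4}]$ in a unit direction $u$, where $t=0$ denotes the derivative. The response is $n^{-1}\sum_iZ_i^\top\beta_i$, with
$$\beta_i=\omega_iS\alpha_i,\qquad \omega_i=1-\xi_i+\tfrac{t^2}2\alpha_i^\top S\alpha_i.$$
Thus $U=\sum_i\omega_i^2\alpha_i^\top SKS\alpha_i$ and $V=\sum_i\omega_i^2\|\alpha_i\|^2$ are sums of i.i.d. terms. Writing $\sigma^2=\mathbb E\xi_i^2$, we have
$$\mathbb E[\omega_i^2\mid\alpha_i]=\sigma^2+\big(1+\tfrac{t^2}2\alpha_i^\top S\alpha_i\big)^2.$$
We need three moment bounds.

- By (14), $|\mathbb EU|\le Cnt^2$.
- The event $\{\alpha_i^\top S\alpha_i\ge0,\ \|\alpha_i\|\ge1\}$ has probability at least $c$. Hence $\mathbb EV\ge cn(1+\sigma^2)$.
- The kurtosis bound gives $\operatorname{Var}U,\operatorname{Var}V\le Cn\kappa(1+\sigma^2)^2$.

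Using $|U|\le V$ and Chebyshev's inequality,
$$\mathbb E(U/V)^2\le\frac{4\,\mathbb EU^2}{(\mathbb EV)^2}+\mathbb P\big(V<\tfrac12\mathbb EV\big)\le C\Big(\frac\kappa n+t^4\Big)\le\frac{C\kappa}n.$$
This bound does not depend on $\sigma$. Lemma 5.3 gives $\iota=C\epsilon^2(n+d\kappa/n)$, and by (13),
$$k\ge\frac{cd^2}{\epsilon^2(n+d\kappa/n)}\ge\frac{c}{2\epsilon^2}\min\Big\{\frac{nd}{\kappa},\ \frac{d^2}n\Big\}.\qquad∎$$
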